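\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{\bfseries A short Lyapunov proof of exponential stabilization
of control-affine systems by small constant controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ouzahra proved that a control-affine system in a Hilbert space, with
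contractive free dynamics and a Lipschitz control operator vanishing at the
origin, is uniformly exponentially stabilized by every small negative constant
control, provided that an observability estimate holds. We prove this theorem
under the same assumptions by differentiating one explicit Lyapunov function.
No comparison of trajectories over the observation interval, no iteration and
no approximation by regular solutions is needed. The range of gains and the
decay rate are obtained in closed form.
\end{abstract}

\section{Introduction}

This note is concerned with the system
\begin{equation}\label{SS}
\dot z(t)=Az(t)+v(t)Bz(t),\qquad z(0)=z_0,
\end{equation}
on a real Hilbert space $H\ne\{0\}$. The operator $A$ generates a
$C_0$-semigroup of contractions $S(t)$, the control $v(t)$ is scalar, and the
map $B:H\to H$, which need not be linear, satisfies $B(0)=0$.

Ball and Slemrod \cite{BS} studied the weak stabilization of \eqref{SS} by a
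quadratic feedback. A constant control $v(t)=-\lambda$ turns \eqref{SS} into a
damped evolution equation. For conservative second order equations with a
bounded, self-adjoint, nonnegative damping, Haraux \cite{Har} showed that
exponential decay is equivalent to observability of the undamped equation.
Small linear dampings of indefinite sign were treated by Freitas and Zuazua
\cite{FZ} and by Liu, Liu and Rao \cite{LLR}. The main theorem of Ouzahra
\cite[Theorem 6]{Ouz} requires neither linearity nor a sign. It states that if
$B$ is Lipschitz and, for some $T,\delta>0$,
\begin{equation}\label{obs}
\int_0^T\langle BS(s)y,S(s)y\rangle\,ds\ \ge\ \delta\|y\|^2,
\qquad\forall y\in H,
\end{equation}
then $v(t)=-\lambda$ stabilizes \eqref{SS} uniformly exponentially for all
sufficiently small $\lambda>0$.

The proof in \cite{Ouz} has five stages:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item an integrated energy inequality for mild solutions, which rests on an
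approximation argument quoted from the literature;
\item a growth bound for the controlled solution, by Gronwall's lemma;
\item a bound for its distance to the free solution on $[0,T]$;
\item the transfer of \eqref{obs} from the free solution to the controlled one;
\item a recursion at the times $kT$, and a bound at the intermediate times.
\end{enumerate}
The same scheme is used in \cite{AEO} for unbounded linear control operators in
Banach spaces. The recent argument of Chorfi and Ouzahra \cite{CO} also compares
the two solutions on $[0,T]$. It reaches all positive gains and some unbounded
operators, but it needs $B$ to be linear, self-adjoint and nonnegative, so it
does not give the theorem above.

We replace the five stages by one first order expansion of the function
\begin{equation}\label{Vintro}
V(y)=\|y\|^2-2\lambda\int_0^T\Big(1-\frac sT\Big)
\langle BS(s)y,S(s)y\rangle\,ds .
\end{equation}
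The derivative of $\|z\|^2$ contains the term $-2\lambda\langle Bz,z\rangle$,
whose sign is unknown. The derivative of the integral in \eqref{Vintro} cancels
this term and puts in its place its mean along the free orbit, which is
controlled by \eqref{obs}. The error is of order $\lambda^2$. Thus \eqref{obs}
is used as it stands and never has to be transferred.

The idea of such a correction is not ours. Perturbed energies are classical for
damped waves (see \cite{HZ}, and \cite{Cor} for a recent construction). The
weight $1-s/T$ is that of the double integral used by Mazenc \cite{Maz} and by
Mazenc, Malisoff and de Queiroz \cite{MMQ} to build strict Lyapunov functions
for time-varying ordinary differential equations. A corrector of the same kind
replaces a damping by its mean along the geodesic flow in Sj\"ostrand's work
\cite{Sjo}. Our contribution is to observe that, taken along the free semigroup,
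this correction applies directly to mild solutions and proves the whole
theorem. We do not know of an earlier proof of it along these lines.

The second section contains the proof, which also gives the result of
\cite{Ouz} for positive operators that are Lipschitz on bounded sets. The later
sections are complements. The third treats necessary conditions when $S(t)$ is
isometric, and the fourth treats robustness. The fifth gives two examples, one
of which shows that our range of gains is optimal up to a factor of at most
$2\pi$.

\section{Sufficient conditions for exponential stabilization}

Under the control $v(t)=-\lambda$, a mild solution of \eqref{SS} is a continuous
function $z$ such that
\begin{equation}\label{mild}
z(t)=S(t)z_0-\lambda\int_0^tS(t-s)Bz(s)\,ds .
\end{equation}
If $B$ is Lipschitz on bounded sets, there is a unique maximal mild solution. It
is global if it stays bounded, or if $B$ is Lipschitz on $H$
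\cite[Chapter 6, Theorems 1.2 and 1.4]{Pazy}.

\begin{df}
A constant control \emph{uniformly exponentially stabilizes} \eqref{SS} if the
mild solutions are global and, for some $M,\sigma>0$,
\begin{equation}\label{exp}
\|z(t)\|\le Me^{-\sigma t}\|z_0\|,\qquad\forall t\ge0,\ \forall z_0\in H.
\end{equation}
\end{df}

Below, $o(h)$ refers to $h\to0^+$ with all other quantities fixed. We use the
familiar fact that a continuous real function $f$ satisfying
$f(t+h)\le f(t)+o(h)$ at each $t$ is nonincreasing.\footnote{Otherwise
$f(b)>f(a)+\varepsilon(b-a)$ for some $a<b$ and $\varepsilon>0$. The last
$c\in[a,b]$ with $f(c)\le f(a)+\varepsilon(c-a)$ then satisfies $c<b$ and
$f(c+h)>f(c)+\varepsilon h$ for $0<h\le b-c$, a contradiction.}

\subsection{Lipschitz control operators}

\begin{thm}\label{main}
Suppose that $S(t)$ is a contraction semigroup, that $B$ is Lipschitz with
constant $L$ and $B(0)=0$, and that \eqref{obs} holds. If
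$0<\lambda<\lambda_{\max}:=\delta/(LT)^2$, then the control $v(t)=-\lambda$
yields \eqref{exp} with
\[
M=\sqrt{\frac{1+\lambda LT}{1-\lambda LT}},\qquad
\sigma=\frac{\lambda(\delta-\lambda L^2T^2)}{T(1+\lambda LT)} .
\]
\end{thm}

\begin{proof}
Set
\[
q(y)=\langle By,y\rangle,\qquad
W(y)=\frac2T\int_0^T(T-s)\,q(S(s)y)\,ds,\qquad
V(y)=\|y\|^2-\lambda W(y).
\]
Since $q(x)-q(y)=\langle Bx-By,x\rangle+\langle By,x-y\rangle$ and
$\|S(s)\|\le1$, we have
\begin{equation}\label{lip}
|W(x)-W(y)|\le LT\,(\|x\|+\|y\|)\,\|x-y\| .
\end{equation}
The case $x=0$ gives
\begin{equation}\label{equiv}
(1-\lambda LT)\|y\|^2\le V(y)\le(1+\lambda LT)\|y\|^2,
\end{equation}
and $\lambda LT<1$ because \eqref{obs} forces $\delta\le LT$. The function
\[
h\longmapsto W(S(h)y)=\frac2T\int_h^{T+h}(T+h-s)\,q(S(s)y)\,ds
\]
has right derivative $-2q(y)+\frac2T\int_0^Tq(S(s)y)\,ds$ at $0$. So, by
\eqref{obs},
\begin{equation}\label{free}
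W(S(h)y)\ge W(y)-2h\,q(y)+\frac{2\delta h}{T}\|y\|^2+o(h).
\end{equation}

Now fix $t\ge0$ and put $y=z(t)$. By \eqref{mild} and continuity of the
integrand,
\begin{equation}\label{step}
z(t+h)=S(h)y-\lambda\int_0^hS(h-s)Bz(t+s)\,ds=S(h)y-\lambda hBy+o(h).
\end{equation}
Take the squared norm, using $\|S(h)y\|\le\|y\|$ and $S(h)y\to y$. Then apply
\eqref{lip} to the pair $z(t+h)$, $S(h)y$, using $\|By\|\le L\|y\|$. We get
\begin{align}
\|z(t+h)\|^2&\le\|y\|^2-2\lambda h\,q(y)+o(h),\label{norm}\\
W(z(t+h))&\ge W(S(h)y)-2\lambda hL^2T\|y\|^2+o(h).\label{corr}
\end{align}
When \eqref{free}, \eqref{norm} and \eqref{corr} are combined, the terms in
$q(y)$ cancel. With \eqref{equiv}, this leaves
\begin{equation}\label{decay}
V(z(t+h))\le V(y)-2\lambda h\Big(\frac\delta T-\lambda L^2T\Big)\|y\|^2+o(h)
\le(1-2\sigma h)V(y)+o(h).
\end{equation}
Hence the continuous function $e^{2\sigma t}V(z(t))$ is nonincreasing, and
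\eqref{exp} follows from \eqref{equiv}.
\end{proof}

\begin{rem}
The proof adapts to two other settings found in the literature, still for
Lipschitz $B$.
\begin{enumerate}
\item Assumption \eqref{obs} may be weakened to
\[
\int_0^Tq(S(s)y)\,ds+\kappa\big(\|y\|^2-\|S(T)y\|^2\big)\ge\delta\|y\|^2,
\qquad\forall y\in H,
\]
for some $\kappa\ge0$. The case $\kappa=\delta$ is the final state estimate used
in \cite{AEO}, and $\kappa=1$ is the estimate used in \cite{CO}. Subtract
$\frac{2\kappa}T\int_0^T\|S(s)y\|^2ds$ from $W(y)$. Then \eqref{free} holds
unchanged, and \eqref{lip} holds with $K=LT+2\kappa$ in place of $LT$. We obtain
uniform exponential stabilization whenever $0<\lambda K<1$ and
$\lambda LKT<\delta$.

\item Let $H$ be a Banach space, and let $q:H\to\mathbb R$ satisfy $q(0)=0$ and,
for all $x,y$,
\begin{gather*}
\|y-hBy\|^2\le\|y\|^2-2h\,q(y)+o(h),\\
|q(x)-q(y)|\le L(\|x\|+\|y\|)\|x-y\|.
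\end{gather*}
Conditions of this type are expressed through the duality map in
\cite{AEO,Ouz26}. Theorem \ref{main} remains true with $q(S(s)y)$ as the
integrand in \eqref{obs}. Only \eqref{norm} needs checking, and it follows on
writing \eqref{step} as $z(t+h)=S(h)(y-\lambda hBy)+o(h)$.
\end{enumerate}
\end{rem}

\subsection{Positive control operators}

The other sufficient condition, \cite[Theorem 3]{Ouz}, comes from the same
computation.

\begin{cor}
Suppose that $S(t)$ is a contraction semigroup, that $B$ is Lipschitz on bounded
sets with $B(0)=0$ and $\langle By,y\rangle\ge0$ on $H$, and that \eqref{obs}
holds. Let $R>0$ and let $L$ be a Lipschitz constant of $B$ on the ball
$\{\|y\|\le R\}$. Then, for $0<\lambda<\delta/(LT)^2$ and $\|z_0\|\le R$, the
solution is global and satisfies the estimate of Theorem \ref{main}.
\end{cor}

\begin{proof}
Inequality \eqref{norm} uses only the continuity of $B$. As $q\ge0$, it shows
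that $\|z(t)\|$ is nonincreasing. So $z$ stays in the ball and is global. The
ball is also invariant under $S(s)$. The proof of Theorem \ref{main} therefore
evaluates $B$ only on this ball, and applies without change.
\end{proof}

\section{Necessary conditions for uniform exponential stabilization}

The first assertion below is \cite[Theorem 9]{Ouz}, proved here without an
energy identity. The second is a converse of Theorem \ref{main}.

\begin{thm}\label{nec}
Suppose that each $S(t)$ is an isometry, and that $B$ is Lipschitz with constant
$L$ and $B(0)=0$.

\noindent 1) If some constant control uniformly exponentially stabilizes
\eqref{SS}, then for some $T,\delta>0$,
\begin{equation}\label{weak}
\int_0^T\|BS(s)y\|\,ds\ge\delta\|y\|,\qquad\forall y\in H.
\end{equation}
2) Estimate \eqref{obs} holds for some $T,\delta>0$ if and only if there are
$C,c,\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$, the control
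$v(t)=-\lambda$ yields
\begin{equation}\label{fine}
\|z(t)\|\le(1+C\lambda)e^{-c\lambda t}\|z_0\|,
\qquad\forall t\ge0,\ \forall z_0\in H.
\end{equation}
\end{thm}

\begin{proof}
1) Let $v(t)=-\lambda$ yield \eqref{exp}; necessarily $\lambda\ne0$. Choose $T>0$
with $Me^{-\sigma T}\le\frac12$. Take $z_0=y$ and put $d(t)=\|z(t)-S(t)y\|$, so
that $d(T)\ge\frac12\|y\|$. By \eqref{mild}, for $t\le T$,
\[
d(t)\le|\lambda|\int_0^T\|BS(s)y\|\,ds+|\lambda|L\int_0^td(s)\,ds .
\]
Gronwall's lemma gives \eqref{weak} with $\delta=e^{-|\lambda|LT}/(2|\lambda|)$.

2) Under \eqref{obs}, Theorem \ref{main} gives \eqref{fine} with
$\lambda_0=\lambda_{\max}/2$, $C=2LT$ and $c=\delta/(3T)$. Conversely, assume
\eqref{fine}, fix $T>C/c$ and $z_0=y$, and let $\lambda\to0^+$. By \eqref{mild}
and \eqref{fine}, $z(s)=S(s)y+O(\lambda)$ uniformly on $[0,T]$. Inserting this
in \eqref{mild} gives
\[
z(T)=S(T)y-\lambda\int_0^TS(T-s)BS(s)y\,ds+O(\lambda^2).
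\]
Since $S(T-s)$ preserves inner products,
\[
\|z(T)\|^2=\|y\|^2-2\lambda\int_0^Tq(S(s)y)\,ds+O(\lambda^2).
\]
By \eqref{fine}, the left side is at most
$(1-2\lambda(cT-C))\|y\|^2+O(\lambda^2)$. Comparing the terms of order $\lambda$
gives \eqref{obs} with $\delta=cT-C$.
\end{proof}

\begin{rem}
If $B$ is linear, bounded, self-adjoint and nonnegative, then
$\|By\|^2\le\|B\|q(y)$, so \eqref{weak} implies \eqref{obs}, with another
$\delta$, by the Cauchy--Schwarz inequality. For such $B$ and isometric $S(t)$, a
single stabilizing gain therefore implies \eqref{obs}.

In \cite[Theorem 12]{Ouz} this implication is stated without self-adjointness,
and in that generality it is false. An example from \cite[Remark 11]{Ouz} shows
this. Take $H=\mathbb R^2$, $A=0$ and
$B=\left(\begin{smallmatrix}1&4\\0&4\end{smallmatrix}\right)$. Then
$q(y)=(y_1+2y_2)^2\ge0$ and every $\lambda>0$ is stabilizing, while \eqref{obs}
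fails at $y=(2,-1)$. Part 2) of Theorem \ref{nec} is a substitute valid for
every Lipschitz $B$ with $B(0)=0$.
\end{rem}

\section{Robustness}

The function $V$ also serves for the perturbed system
\begin{equation}\label{pert}
\dot z(t)=(A+a)z(t)+v(t)(B+b)z(t),\qquad z(0)=z_0,
\end{equation}
where $a,b:H\to H$ vanish at $0$ and are Lipschitz with constants $L_a,L_b$.
Nonlinear perturbations of $A$ are treated in \cite[Section V]{Ouz} for linear
$B$. Here $B$ may be nonlinear.

\begin{cor}
Keep the assumptions and the constants $\lambda,M,\sigma$ of Theorem \ref{main}.
If $\varepsilon:=L_a+\lambda L_b<\sigma$, then the mild solutions of
\eqref{pert} with $v(t)=-\lambda$ satisfy
$\|z(t)\|\le Me^{-(\sigma-\varepsilon)t}\|z_0\|$.
\end{cor}

\begin{proof}
Expansion \eqref{step} acquires the term $h(ay-\lambda by)$, of norm at most
$\varepsilon h\|y\|$. This adds $2\varepsilon h\|y\|^2$ to the right side of
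\eqref{norm} and subtracts $2\varepsilon hLT\|y\|^2$ from that of \eqref{corr}.
So \eqref{decay} becomes
\[
V(z(t+h))\le V(y)-2h(\sigma-\varepsilon)(1+\lambda LT)\|y\|^2+o(h),
\]
and we conclude as before with $\sigma-\varepsilon$ in place of $\sigma$.
\end{proof}

\section{Applications}

\begin{ex}[Transport equation]
As in \cite[Section VI]{Ouz}, consider on $H=L^2(0,\infty)$ the equation
\[
z_t=-z_x+v(t)g(x)z,\qquad z(0,t)=0 .
\]
Let $g\in L^\infty(0,\infty)$, of arbitrary sign, satisfy
$\int_x^{x+T}g\ge\delta>0$ for all $x\ge0$. The free semigroup is the right
shift, so $q(S(s)y)=\int_0^\infty g(x+s)y(x)^2dx$ and \eqref{obs} holds. Theorem
\ref{main} applies for $0<\lambda<\delta/(T\|g\|_\infty)^2$. In this case $V$ is
a weighted energy:
\[
V(y)=\int_0^\infty\big(1-\lambda w(x)\big)y(x)^2dx,\qquad
w(x)=\frac2T\int_0^T(T-s)g(x+s)\,ds .
\]
The cancellation in the proof is the identity
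$w'(x)+2g(x)=\frac2T\int_x^{x+T}g$, valid almost everywhere.
\end{ex}

\begin{ex}[Size of the admissible gains]
Regard $H=\mathbb C^2$ as a real Hilbert space. For $0<\varepsilon<\frac12$ let
\[
A=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\qquad
B=\begin{pmatrix}\varepsilon&1\\ i&\varepsilon\end{pmatrix}.
\]
We may take $L=1+\varepsilon$. Since
\[
q(S(s)y)=\varepsilon\|y\|^2+
\operatorname{Re}\big(e^{-2is}y_2\bar y_1+ie^{2is}y_1\bar y_2\big),
\]
estimate \eqref{obs} holds with $T=\pi$ and $\delta=\pi\varepsilon$. Hence
$\lambda_{\max}=\varepsilon/(\pi(1+\varepsilon)^2)$.

The eigenvalues of $A-\lambda B$ are $-\lambda\varepsilon\pm\mu$, where
$\mu^2=-1+i\lambda^2$. The number $r=|\operatorname{Re}\mu|$ satisfies
$2r\sqrt{1+r^2}=\lambda^2$. For $\lambda>0$, exponential stability fails exactly
when $r\ge\lambda\varepsilon$, that is, when
\[
\lambda\ge\lambda_*:=\frac{2\varepsilon}{\sqrt{1-4\varepsilon^4}} .
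\]
As $\varepsilon\to0$, the ratio $\lambda_*/\lambda_{\max}$ tends to $2\pi$. So
Theorem \ref{main} becomes false if $\delta/(LT)^2$ is multiplied by any
constant larger than $2\pi$.
\end{ex}

\section{Conclusion}

For a contraction semigroup and a Lipschitz control operator, the observability
estimate \eqref{obs} makes \eqref{Vintro} a strict Lyapunov function at small
gains. Uniform exponential stabilization, its constants and a robustness margin
all follow from the expansion \eqref{step}. This expansion uses the continuity
of $B$ on $H$, so the unbounded control operators of \cite{AEO,CO} are not
covered. It would be of interest to know whether the same function shortens the
proofs in that setting.

\end{document}
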